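\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\widetilde f}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{{\bf #1}\par #2}}\end{center}}

\title{Transferring the evaluation complexity of deterministic smooth optimization algorithms to inexact values and missing derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functions whose $p$-th derivative is Lipschitz continuous, with a known constant $L$, are considered. It is shown that any deterministic algorithm designed for exact values can be run with inexact ones, so that its run is an exact run on a nearby function with Lipschitz constant $(1+\eta)L$, for any $\eta\in(0,1]$ and in any dimension. If all $p$ derivatives are available, $N$ queries cost $N$ inexact evaluations with $O(\eta^{-1}\log N)$ extra digits, and a dynamic variant tightens the accuracy substantially only near approximate critical points. If the $p$-th derivative is missing, as in derivative-free methods for $p=1$ and Hessian-free methods for $p=2$, they cost $O(N\log N)$ inexact evaluations with $O(\eta^{-1}\log^2N)$ extra digits, even if the algorithm asks for exact directional derivatives of order $p$. Each further missing derivative multiplies the evaluation bound by $O(\min[n,N])$ in dimension $n$. Only evaluations are counted, not arithmetic operations.
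\end{abstract}

\textbf{Keywords:} nonconvex optimization, evaluation complexity, dynamic accuracy, derivative-free and Hessian-free methods, backward error.

\section{Introduction: aims, context, definitions}

Our subject is the solution of
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)
\end{equation}
when $f$ is smooth, possibly nonconvex, and cannot be evaluated exactly. We adopt the explicit dynamic accuracy framework used by Gould and Toint \cite{GT21}. Before each evaluation, the algorithm names error bounds $\varphi_i>0$. It then receives symmetric tensors such that
\begin{equation}\label{eda}
\|\overline{\nabla^i f}(x)-\nabla^i f(x)\|\le\varphi_i \qquad (i=0,\ldots,r).
\end{equation}
We call this an \emph{inexact evaluation of order $r$}. Nothing else is assumed about the errors.

Many methods have been adapted to this framework, among them trust-region methods \cite[Section~10.6]{CGT00}, \cite{CGT20b} and adaptive regularization methods \cite{BGMT19,GT21}, \cite[Chapter~13]{CGT22}; see \cite{BCS26} for a survey. Related work replaces the highest derivative by differences of lower ones \cite{AL18,DG25}. The usual finding is that the complexity bound of the exact method survives, but each method needs its own safeguards and its own, often long, analysis. One would like to know whether this robustness belongs to the particular methods or to the class of problems.

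We show that it belongs to the class, when this consists of functions with an $L$-Lipschitz $p$-th derivative. We leave the optimization algorithm untouched and place a procedure between it and the inexact evaluations. The procedure answers each query at once, and all its answers are \emph{exact} for a single function $\tf$. Given $\eta\in(0,1]$ and $\tau>0$, the $p$-th derivative of $\tf$ is $(1+\eta)L$-Lipschitz, and its $i$-th derivative is everywhere within $L\tau^{p+1-i}$ of that of $f$. Any guarantee that the algorithm offers for such functions is therefore inherited. With evaluations of accuracy $\varphi_i=L\sigma^{p+1-i}$, the price of $N$ queries is as follows (Theorem~\ref{transfer}), all constants depending on $p$ only.

\begin{center}
\begin{tabular}{l|l|l}
order available & inexact evaluations & $\log(\tau/\sigma)$\\ \hline
$r=p$ & $N$ & $O(\eta^{-1}\log 2N)$\\
$r=p-1$ & $4N(1+\log_2N)$ & $O(\eta^{-1}\log^2 2N)$\\
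$r\le p-2$ & $O(N\min[n,N]^{p-r-1}\log 2N)$ & $O(\eta^{-1}\log^2 2N)$
\end{tabular}
\end{center}

The second line covers derivative-free methods for functions with Lipschitz gradient, and methods using gradients and Hessian-vector products for functions with Lipschitz Hessian. Such methods may extract information from arbitrarily close points or from nearly dependent directions, and any fixed error destroys that information. The result says that this use of unlimited precision saves at most a logarithmic factor.

For the first line we also give a dynamic choice of accuracy, which can be set so that $\tf$ and $f$ have the same critical points. Applied to the exact \al{AR$qp$} algorithm, it yields the complexity orders of \cite{GT21} for minimizers of any order $q$. The bound obtained on the accuracy of the derivatives is less demanding than the $\epsilon^{q+1}$ derived there (Theorem~\ref{arqp}).

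The idea of feeding an unmodified algorithm with exact data from a nearby function is due, in convex optimization, to Kerger, Molinaro, Jiang and Basu \cite{KMJB24}, and theirs is the closest work. Their theorem for smooth functions concerns $r=p=1$. It preserves convexity, but multiplies the Lipschitz constant by a factor of order $\sqrt{nN}$. Greenbaum's backward analysis of the Lanczos process \cite{Gre89} is an older relative. Our tools descend from Whitney's extension method \cite{Whi34}, Shepard's inverse-distance weights \cite{She68} and the gentle partitions of unity of Lee and Naor \cite{LN05}. In those constructions all points are known in advance, while here they are revealed one at a time and no answer can be revised.

There are four restrictions. The algorithm must be deterministic, because $\tf$ depends on its queries. The constant $L$ must be known, which is not required in \cite{GT21}. Convexity is not preserved. Finally, our procedures solve convex fitting problems which need no evaluation of $f$, but for which we claim no bound on the arithmetic cost.

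\medskip\noindent\textbf{Definitions.}
Since it costs nothing, we let $f$ take its values in any finite-dimensional normed space, so that it may collect an objective and constraint functions. The norm on $\R^n$ is Euclidean and tensors have the induced norms. We fix $p\ge1$ and write $[u]$ for the Lipschitz constant of $\nabla^pu$. Our standing assumption is the following.
\begin{description}
\item[f.DpL:] $f$ is $p$ times continuously differentiable and $[f]\le L$, where $L>0$ is known.
\end{description}
The letter $C$ denotes constants that depend only on $p$ and may change from line to line. By Taylor's theorem, if $[u]\le A$ and $\|\nabla^iu(c)\|\le A\rho^{p+1-i}$ for $i=0,\ldots,p$, then
\begin{equation}\label{taylor}
\|\nabla^iu(y)\|\le A(\rho+\|y-c\|)^{p+1-i}\qquad(y\in\R^n,\ i=0,\ldots,p).
\end{equation}
For a smooth scalar function $\psi$, Leibniz's rule gives
\begin{equation}\label{leibniz}
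\|\nabla^i(\psi u)-\psi\nabla^iu\|\le\sum_{j=1}^i\binom ij\|\nabla^j\psi\|\,\|\nabla^{i-j}u\|.
\end{equation}
When $\nabla^pu$ is locally Lipschitz, Rademacher's theorem shows that \eqref{leibniz} also holds almost everywhere for $i=p+1$, and that $[u]$ is the essential supremum of $\|\nabla^{p+1}u\|$. We also fix a non-increasing $C^\infty$ function $W$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

\section{Building a partition of unity one point at a time}

We need weights that leave earlier points undisturbed and whose derivatives have a small sum, however many of them overlap. Let $a>0$, points $x_1,x_2,\ldots$ and positive radii $\tau_1,\tau_2,\ldots$ be given. Define
\begin{equation}\label{rho}
\rho_k=\tau_k(2k)^{-2/a},\qquad d_k(y)=\big(\rho_k^2+\|y-x_k\|^2\big)^{1/2},\qquad m_k=\min_{l\le k}d_l,
\end{equation}
and, with $\Sigma_0=0$,
\begin{equation}\label{psi}
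b_k=(\rho_k/d_k)^a,\qquad \Sigma_k=\Sigma_{k-1}+b_k,\qquad w_k=W(\Sigma_k),\qquad \psi_k=w_{k-1}-w_k .
\end{equation}
The function $\psi_k$ is non-negative and depends only on the first $k$ points, and $w_K+\sum_{k\le K}\psi_k=1$ for every $K$. We set $\alpha_j=a(1+a)^{j-1}$ and $\alpha=\alpha_{p+1}$. The \emph{local radius} at $y$ is
\[
\tau(y)=\sup\{\tau_k : \|y-x_k\|\le\tau_k\},
\]
with $\tau(y)=0$ if there is no such $k$.

\begin{lemma}\label{weights}
The following statements hold.
\begin{enumerate}
\item[(i)] If $l\ge k$, then $w_l$ and all its derivatives vanish at $x_k$.
\item[(ii)] For every $y$ and $j=1,\ldots,p+1$, we have $\sum_k m_k(y)^j\,\|\nabla^j\psi_k(y)\|\le C\alpha$.
\item[(iii)] If $m_k(y)>\tau(y)$, then $\psi_k$ and all its derivatives vanish at $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\Sigma_l(x_k)\ge b_k(x_k)=1$.

For (ii), note that $\|\nabla d_k^2\|\le2d_k$, that $\|\nabla^2d_k^2\|=2$, and that higher derivatives of $d_k^2$ vanish. The $l$-th derivative of $t^{-a/2}$ is bounded by $l!\,\alpha_lt^{-a/2-l}$. The chain rule thus gives
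\begin{equation}\label{db}
\|\nabla^jb_k\|\le C\alpha_j\,b_k\,d_k^{-j}\qquad(j=1,\ldots,p+1).
\end{equation}
Put $s_t=\Sigma_{k-1}+tb_k$ for $t\in[0,1]$, so that
\begin{equation}\label{psiint}
\psi_k=-\int_0^1b_k\,W'(s_t)\,dt.
\end{equation}
By \eqref{db}, $\|\nabla^js_t\|\le C\alpha_js_tm_k^{-j}$. The integrand in \eqref{psiint} and its derivatives vanish at $y$ unless $\frac12<s_t(y)<1$. In that case, the chain and product rules and the inequality $\alpha_i\alpha_l\le\alpha_{i+l}$ bound its $j$-th derivative by $C\alpha_jb_km_k^{-j}$. Hence
\[
m_k^j\|\nabla^j\psi_k\|\le C\alpha_j\lambda_k,
\]
where $\lambda_k$ is the length of $[\Sigma_{k-1},\Sigma_k]\cap[\frac12,1]$. These lengths sum to at most $\frac12$, which proves (ii).

Finally, suppose that $m_k(y)>\tau(y)$. Then $d_l(y)\ge\tau_l$ for all $l\le k$, since $d_l(y)<\tau_l$ would imply $m_k(y)<\tau_l\le\tau(y)$. Thus $\Sigma_k(y)\le\sum_l(2l)^{-2}<\frac12$, and $w_{k-1}=w_k=1$ near $y$. This proves (iii).
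\end{proof}

\section{The \textsf{BLEND} algorithm}

In this section all $p$ derivatives can be evaluated inexactly. We write $\overline T(x,s)=\sum_{i=0}^p\overline{\nabla^if}(x)[s]^i/i!$ and $\kappa=\kappa_p(1+\alpha)$, where $\kappa_p$ is the constant of Theorem~\ref{blend} below.

\algo{Algorithm 3.1: Answer queries with dynamic accuracy (\al{BLEND})}{
\begin{description}
\item[Step 0: Initialization.] Constants $a>0$, $\omega\in(0,1)$, $\xi\ge0$, $\tmax>0$ and $\tmin\in[0,\tmax]$ are given. Set $\tau_0=\tmax$ and $k=1$.
\item[Step 1: Choose the accuracy.] Receive the query point $x_k$ and set $\tau_k=\min[2\tau_{k-1},\tmax]$.
\begin{description}
\item[Step 1.1:] Evaluate $f$ to order $p$ at $x_k$ with $\varphi_i=L\rho_k^{p+1-i}$, where $\rho_k$ is given by \eqref{rho}.
\item[Step 1.2:] Go to Step~2 if $\tau_k\le\tmin$ or if
\begin{equation}\label{test}
\min_{\|s\|\le\tau_k}\|\nabla_s\overline T(x_k,s)\|\ge2^pL\tau_k^p+\max\big[\xi,\ \kappa L\tau_k^p/\omega\big].
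\end{equation}
Otherwise halve $\tau_k$ and return to Step~1.1.
\end{description}
\item[Step 2: Fit.] Choose any function $g_k$ with $[g_k]\le L$ and
\begin{equation}\label{fit}
\|\nabla^ig_k(x_l)-\overline{\nabla^if}(x_l)\|\le L\rho_l^{p+1-i}\qquad(l\le k,\ i\le p).
\end{equation}
\item[Step 3: Answer.] Return the derivatives of orders $0,\ldots,p$ of $\sum_{l\le k}\psi_lg_l$ at $x_k$. Increment $k$ and go to Step~1.
\end{description}}

\noindent Some comments may help.
\begin{itemize}
\item In \eqref{fit}, the values used for query $l$ are those accepted in Step~1.2. The problem is feasible, since $f$ solves it. For scalar $f$ and $p=1$, it reduces to finitely many convex quadratic inequalities by the interpolation theorem of Wells \cite{Wel73}.
\item It matters that $g_k$ fits all earlier evaluations. The weight $\psi_k$ may vary quickly near an earlier point, and \eqref{fit} makes $g_k-f$ correspondingly small there.
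\item If $\tmin=\tmax$, exactly one evaluation is made per query.
\end{itemize}

\subsection{The outcome of Steps 2 and 3}

Our first theorem does not depend on how Step~1 selects the radii $\tau_k\in(0,\tmax]$.

\begin{theorem}\label{blend}
Suppose that \textbf{f.DpL} holds. There is a constant $\kappa_p\ge1$, depending only on $p$, with the following property. For any finite or infinite sequence of answered queries, there is a function $\tf$ whose derivatives at the query points are the answers of \al{BLEND}, and for which
\begin{equation}\label{blend-bounds}
[\tf]\le(1+\kappa_p\alpha)L
\quad\mbox{and}\quad
\|\nabla^i\tf(y)-\nabla^if(y)\|\le\kappa_p(1+\alpha)L\,\tau(y)^{p+1-i}
\end{equation}
for all $y\in\R^n$ and $i=0,\ldots,p$.
\end{theorem}

\begin{proof}
Consider $K$ queries, put $u_k=g_k-f$, and define
\[
\tf=f+\sum_{k\le K}\psi_ku_k=w_Kf+\sum_{k\le K}\psi_kg_k .
\]
By Lemma~\ref{weights}(i), $w_K$ and the $\psi_l$ with $l>k$ vanish at $x_k$ with all their derivatives. The $k$-th answer is therefore exact for $\tf$.

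We have $[u_k]\le2L$, and $\|\nabla^iu_k(x_l)\|\le2L\rho_l^{p+1-i}$ for $l\le k$ by \eqref{eda} and \eqref{fit}. Applying \eqref{taylor} at the point $x_l$ for which $d_l(y)=m_k(y)$ yields
\begin{equation}\label{uk}
\|\nabla^iu_k(y)\|\le CL\,m_k(y)^{p+1-i}\qquad(i\le p).
\end{equation}
Together with \eqref{leibniz}, this gives, for $i\le p$ everywhere and for $i=p+1$ almost everywhere,
\begin{equation}\label{rem}
\Big\|\nabla^i\tf-\nabla^if-\sum_k\psi_k\nabla^iu_k\Big\|
\le CL\sum_{j=1}^i\sum_k m_k^{p+1-i}\,m_k^j\|\nabla^j\psi_k\| .
\end{equation}
For $i=p+1$, the right-hand side is at most $C\alpha L$ by Lemma~\ref{weights}(ii). Moreover,
\[
\nabla^{p+1}f+\sum_k\psi_k\nabla^{p+1}u_k=w_K\nabla^{p+1}f+\sum_k\psi_k\nabla^{p+1}g_k
\]
is a convex combination of tensors of norm at most $L$. This proves the first bound. For $i\le p$, Lemma~\ref{weights}(iii) restricts all sums to indices with $m_k(y)\le\tau(y)$. The second bound then follows from \eqref{uk}, \eqref{rem}, Lemma~\ref{weights}(ii) and $\sum_k\psi_k\le1$.

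For an infinite sequence, these bounds and the Arzel\`a--Ascoli theorem provide a subsequence of values of $K$ along which $\tf$ and its first $p$ derivatives converge locally uniformly. The limit has the stated properties.
\end{proof}

A small $a$ thus preserves the Lipschitz constant almost exactly. A large $a$ costs a constant factor, but makes $\tau_k/\rho_k$ an arbitrarily small power of $2k$.

\subsection{The outcome of Step 1}

\begin{lemma}\label{step1}
Suppose that \textbf{f.DpL} holds, and let $\tf$ be given by Theorem~\ref{blend}.
\begin{enumerate}
\item[(i)] At every $y$ with $\tau(y)>\tmin$, we have $\|\nabla f(y)\|\ge\xi$ and
\[
\|\nabla\tf(y)-\nabla f(y)\|\le\kappa L\tau(y)^p\le\omega\|\nabla f(y)\|.
\]
\item[(ii)] A trial radius $\tau_k$ is halved only if some $y$ with $\|y-x_k\|\le\tau_k$ satisfies
\[
\|\nabla f(y)\|\le\xi+(2^{p+1}+\kappa/\omega)L\tau_k^p.
\]
\item[(iii)] If $\tmin>0$, then $K$ queries cost at most $2K+\log_2(2\tmax/\tmin)$ evaluations, and every $\tau_k$ is at least $\frac12\tmin$.
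\end{enumerate}
\end{lemma}

\begin{proof}
Since $\rho_k\le\tau_k$, inequality \eqref{taylor} applied to $f-\overline T(x_k,\cdot-x_k)$ gives
\begin{equation}\label{modelerr}
\|\nabla f(x_k+s)-\nabla_s\overline T(x_k,s)\|\le2^pL\tau_k^p\qquad(\|s\|\le\tau_k).
\end{equation}
All radii have the form $2^{-j}\tmax$. If $\tau(y)>\tmin$, the supremum defining $\tau(y)$ is therefore attained at some $k$, and \eqref{test} holds for this $k$. Part (i) now follows from \eqref{modelerr} and \eqref{blend-bounds}. Part (ii) follows from \eqref{modelerr} and the failure of \eqref{test}. For (iii), only radii exceeding $\tmin$ are halved, and query $k$ costs at most $2+\log_2(\tau_{k-1}/\tau_k)$ evaluations. We conclude by summing over $k$.
\end{proof}

The choice $\xi=\tmin=0$ is of particular interest. By (ii), Step~1 then terminates unless $x_k$ is exactly critical. By (i) and \eqref{blend-bounds}, the relative error in the gradient is at most $\omega$ throughout $\R^n$. Hence $f$ and $\tf$ have \emph{the same critical points}. Since $\tau(y)=0$ at these points, the two functions also have the same derivatives up to order $p$ there.

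\subsection{Why the accuracy depends on the number of queries}

One might hope to keep $\tau_k/\rho_k$ bounded. In the generality of Theorem~\ref{blend}, this is impossible. The obstruction is of the type found by Wells \cite{Wel73} and Nemirovskii and Semenov \cite{NS73}, and we exhibit it by Lindeberg's replacement argument.

\begin{theorem}\label{lower}
Let $p\ge2$ and $A\ge1$. There exist $n$, a finite set $S\subset\R^{n+1}$ and a function $f:\R^{n+1}\to(\R^n,\|\cdot\|_1)$, with $[f]\le1$ and $\|\nabla^if\|\le1$ on $S$ for $i\le p$, such that no two functions $\tf_+,\tf_-$ that agree on $S$ satisfy
\[
[\tf_\pm]\le A\quad\mbox{and}\quad\sup_y\|\nabla^i(\tf_\pm\mp f)(y)\|\le A\qquad(i=0,\ldots,p).
\]
\end{theorem}

\begin{proof}
Let $f(z,t)=\beta t^pz/\sqrt n$. As $\|z\|_1\le\sqrt n\|z\|$, we can choose $\beta\in(0,1]$, depending only on $p$, so that $[f]\le1$ and $\|\nabla^if(z,1)\|\le1$ whenever $\|z\|_1\le2\sqrt n$ and $i\le p$. Set $B=(A+1)/\beta$ and $\mu=2B$. Let $S$ consist of the points $(z,1)$ with $z\in\{0,\pm\mu^2/\sqrt n\}^n$ and $\|z\|_1\le2\sqrt n$. Suppose that $\tf_\pm$ exist, and define
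\[
G(z)=\beta^{-1}\big(f-\tfrac12\tf_++\tfrac12\tf_-\big)(z,1),\qquad\Psi(z)=\sqrt n\,z^TG(z).
\]
Then $\|G\|_1\le B$, the second derivative of $G$ is $B$-Lipschitz, and $\Psi(z)=\|z\|^2$ when $(z,1)\in S$.

Let $Z$ and $Z'$ be independent random vectors with independent symmetric coordinates. Those of $Z$ equal $\pm\mu^2/\sqrt n$ with total probability $\mu^{-2}$, and zero otherwise. Those of $Z'$ equal $\pm\mu/\sqrt n$. The first three moments of the coordinates agree. We pass from $Z$ to $Z'$ one coordinate at a time. Replacing $G$ by its second-order expansion in $z_j$ about $z_j=0$ turns $\Psi$ into a cubic polynomial in $z_j$, with an error of at most $B\mu^8n^{-3/2}/6$. Hence
\[
|\mathbb E\Psi(Z)-\mathbb E\Psi(Z')|\le B\mu^8/(3\sqrt n).
\]
Now $|\Psi(Z')|\le\mu B=\frac12\mu^2$. On the other hand, $(Z,1)\in S$ with probability tending to one, while $|\Psi(Z)|\le\mu^2B$ and $\|Z\|^2\le\mu^4$ always. Thus $\mathbb E\Psi(Z)$ tends to $\mathbb E\|Z\|^2=\mu^2$, which is a contradiction for large $n$.
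\end{proof}

With $L=\rho_k=1$, zero is an admissible evaluation on $S$ for both $f$ and $-f$. A procedure that evaluates only at the query points must then answer identically for both. It therefore cannot achieve \eqref{blend-bounds} with $\tau_k/\rho_k$ bounded independently of $k$ and of the dimension.

\section{The \textsf{LAYER} algorithm for missing derivatives}

We now suppose that only evaluations of order $r<p$ are available, and put $\gamma=p-r$. A \emph{request} is a tuple $\zeta=(x;v_1,\ldots,v_\gamma)$ with $\|v_j\|\le1$. The \emph{data} $D_\zeta h$ of a function $h$ is the list of tensors
\begin{equation}\label{data}
\nabla^ih(x)\quad(i\le r)\qquad\mbox{and}\qquad\nabla^{r+|I|}h(x)[v_j:j\in I]\quad(\emptyset\ne I\subseteq\{1,\ldots,\gamma\}).
\end{equation}
Zero directions give a plain query of order $r$. For $p=2$ and $r=1$, a request asks for a value, a gradient and a Hessian-vector product.

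Correcting the evaluations at the query points no longer suffices. For instance, let $n=1$, $r=p-1$ and $f(x)=\pm x^p/p!$. If the queries are $0$ and a sufficiently small $t$, zero is an admissible evaluation for both signs. Yet the answers fix the mean of $\tf^{(p)}$ on $[0,t]$, which cannot be close to both $1$ and $-1$. We must therefore evaluate elsewhere. Estimating all missing derivatives would take of the order of $n^\gamma$ evaluations per query, so we estimate them only in the directions that the algorithm has explored nearby.

Let the optimization algorithm make at most $N$ requests, and set $J=\lfloor\log_2N\rfloor+1$. We use layers numbered $0,\ldots,J$, acting on increasing length scales. The algorithm sends its requests to layer $0$, each layer sends requests to the next, and only layer $J$ evaluates $f$. Requests made by the optimization algorithm are labelled \emph{exact}, and those created by a layer are labelled \emph{approximate}. A forwarded request keeps its label.

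Given $\eta\in(0,1]$, $\tau>0$ and a sufficiently large constant $C_*\ge1$ depending only on $p$, we define
\begin{equation}\label{params}
\begin{gathered}
M_\ell=\Big(1+\eta\frac{J-\ell}J\Big)L,\qquad E_\ell=C_*^{J-\ell+1},\qquad\Lambda=\frac{C_*J}\eta,\\
R_{J-1}=\frac\tau{C_*},\qquad\rho_\ell=e^{-\Lambda}R_\ell,\qquad\rho_{\ell+1}=10R_\ell,\qquad
\sigma=\frac{\rho_0}{C_*E_0N^{\gamma+1}}.
\end{gathered}
\end{equation}
These radii $\rho_\ell$ replace those of \eqref{rho} in this section. The \emph{size} of a list such as \eqref{data} is the largest norm of its entries, where an entry involving a derivative of order $i$ is measured in units of $L\sigma^{p+1-i}$. A function $h$ \emph{explains layer $\ell$} if $[h]\le M_\ell$ and each answer given so far by that layer equals $D_\zeta h$ when $\zeta$ is exact, and differs from it by a list of size at most $E_\ell$ when $\zeta$ is approximate.

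Each layer $\ell<J$ maintains a set of \emph{centres}, initially empty. With a centre $c$ we associate three objects.

\begin{itemize}
\item The first is the logarithmic cut-off function $\theta_c(y)=W\big(\Lambda^{-1}\log(\|y-c\|/\rho_\ell)\big)$, with $\theta_c(c)=1$. It equals one on a neighbourhood of $\{\|y-c\|\le\rho_\ell\}$ and vanishes for $\|y-c\|\ge R_\ell$. By the chain rule,
\begin{equation}\label{theta}
\|\nabla^j\theta_c(y)\|\le C\Lambda^{-1}(\rho_\ell+\|y-c\|)^{-j}\qquad(j=1,\ldots,p+1).
\end{equation}
By Leibniz's rule, $D_\zeta(\theta_ch)=\Theta_\zeta D_\zeta h$ for a known linear map $\Theta_\zeta$. Indeed, every derivative of $h$ that occurs has at most $r$ free arguments, and so is a contraction of an entry of \eqref{data}. Since $\sigma\le\rho_\ell$, the map $\Theta_\zeta$ multiplies sizes by at most $C$.

\item The second is a growing orthonormal family $u_1,\ldots,u_t$, with span $V_t$. The \emph{probes} of $c$ are the $(t+1)^\gamma$ approximate requests at the point $c$ whose directions belong to $\{0,u_1,\ldots,u_t\}$. We say that a request \emph{lies in} $V_t$ if $x-c$ and all its directions do.

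\item The third is the linear map $P_t$ on polynomials of degree at most $p$ that writes the variable as $c+z+z^\perp$, with $z\in V_t$ and $z^\perp\perp V_t$, and deletes the terms of degree greater than $r$ in $z^\perp$.
\end{itemize}

\algo{Algorithm 4.1: Answer a request $\zeta=(x;v_1,\ldots,v_\gamma)$ in layer $\ell<J$ (\al{LAYER})}{
\begin{description}
\item[Step 1: Open a centre.] Skip this step unless $\zeta$ is exact and $x$ is at distance greater than $4R_\ell$ from all centres. Declare $c=x$ a centre. Let $V_t$ be the smallest subspace in which lie all earlier requests received by this layer at distance less than $R_\ell$ from $c$, and set $t_0=t$. Send the probes of $c$ to layer $\ell+1$. Choose a function $g_c$ that explains layer $\ell+1$, and set $G_c=g_c$.
\item[Step 2: Pass on distant requests.] If no centre satisfies $\|x-c\|<R_\ell$, forward $\zeta$ to layer $\ell+1$ and return its answer. Otherwise let $c$ be the unique such centre.
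\item[Step 3: Explore new directions.] While $\zeta$ does not lie in $V_t$:
\begin{description}
\item[Step 3.1:] Obtain $u_{t+1}$ by orthonormalizing one of $x-c,v_1,\ldots,v_\gamma$ against $V_t$. Increment $t$ and send the new probes to layer $\ell+1$.
\item[Step 3.2:] Choose a polynomial $S_t$ of degree at most $p$ such that the data of $g_c+S_t$ are within size $E_{\ell+1}$ of the answers to all probes of $c$. Add $(P_t-P_{t-1})S_t$ to $G_c$.
\end{description}
\item[Step 4: Answer.] If $\|x-c\|\le\rho_\ell$, return $D_\zeta G_c$. Otherwise forward $\zeta$ to layer $\ell+1$, receive an answer $d$, and return $d+\Theta_\zeta(D_\zeta G_c-d)$.
\end{description}}

\subsection{Counting the requests}

Layer $J$ cannot answer exact requests, so we first show that it receives none. The doubling argument resembles the logarithmic method of Bentley and Saxe \cite{BS80}. By a \emph{query point} we mean the point of an exact request.

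\begin{lemma}\label{count}
No exact request reaches layer $J$. Every centre satisfies $t+1\le(\gamma+1)\min[n,N]$, and each layer creates at most $(\gamma+1)^\gamma N\min[n,N]^{\gamma-1}$ probes.
\end{lemma}

\begin{proof}
We claim that, if an exact request at $x$ reaches layer $\ell$, then at least $2^\ell$ distinct query points are within distance $\frac12\rho_\ell$ of $x$. This is clear for $\ell=0$. Layer $\ell$ forwards an exact request only if some centre satisfies $\rho_\ell<\|x-c\|\le4R_\ell$. This centre was itself opened by an exact request. By induction, each of the two disjoint balls of radius $\frac12\rho_\ell$ about $x$ and $c$ contains $2^\ell$ query points. Both are within distance $5R_\ell=\frac12\rho_{\ell+1}$ of $x$, which proves the claim. As $2^J>N$, the first statement follows.

For a centre $c$ of layer $\ell$, consider the exact requests whose points $x$ satisfy $\|x-c\|\le2R_\ell$. Let $N_c$ be their number, and let $U_\ell(c)$ be spanned by their directions and their vectors $x-c$. We show by induction on $\ell$ that $V_t\subseteq U_\ell(c)$. A request received by layer $\ell$ at distance less than $R_\ell$ from $c$ is either exact, and then lies in $U_\ell(c)$, or is a probe of a centre $c'$ of a layer $\ell'<\ell$. In the latter case its directions belong to $U_{\ell'}(c')$. Since $c'$ is a query point and $2R_{\ell'}\le R_\ell$, the space $U_\ell(c)$ contains both $c'-c$ and $U_{\ell'}(c')$. This completes the induction.

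One of the vectors $x-c$ is zero, so $t+1\le(\gamma+1)N_c$. We also have $t+1\le n+1\le(\gamma+1)n$. The centres of a layer are more than $4R_\ell$ apart, whence $\sum_cN_c\le N$. Summing $(t+1)^\gamma$ over the centres concludes the proof.
\end{proof}

\subsection{The outcome of each layer}

The last layer uses ordinary finite differences.

\begin{lemma}\label{bottom}
Suppose that \textbf{f.DpL} holds. If $C_*$ is large enough, layer $J$ can answer each approximate request with $(\gamma+1)^\gamma$ inexact evaluations of order $r$ and accuracy $\varphi_i=L\sigma^{p+1-i}$, in such a way that $f$ explains layer $J$.
\end{lemma}

\begin{proof}
Evaluate at the points $x+\sigma\sum_j\beta_jv_j$ for $\beta\in\{0,\ldots,\gamma\}^\gamma$. The point $\beta=0$ supplies the entries of order at most $r$. On this grid, the computed values of $\nabla^rf$ are within $CL\sigma^{\gamma+1}$ of its Taylor polynomial of degree $\gamma$ in $\beta$. Tensor-product interpolation therefore recovers the coefficients of this polynomial to within $CL\sigma^{\gamma+1}$. The coefficient of $\prod_{j\in I}\beta_j$ is $\sigma^{|I|}\nabla^{r+|I|}f(x)[v_j:j\in I]$. The error in the data thus has size at most $C\le E_J$.
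\end{proof}

The next lemma is the heart of the construction.

\begin{lemma}\label{layer}
Let $\ell<J$, and let $C_*$ be large enough. The choices in Steps~1 and 3.2 are possible whenever some function explains layer $\ell+1$. If layer $\ell$ has completed its requests and $h$ explains layer $\ell+1$, then layer $\ell$ is explained by a function $\hat h$ such that
\begin{equation}\label{layererr}
\sup_y\|\nabla^i\hat h(y)-\nabla^ih(y)\|\le CLR_\ell^{p+1-i}\qquad(i=0,\ldots,p),
\end{equation}
where $C$ does not depend on $C_*$.
\end{lemma}

\begin{proof}
A function that explains layer $\ell+1$ is a possible choice of $g_c$. The Taylor polynomial of degree $p$ at $c$ of its difference with $g_c$ is a possible choice of $S_t$. This proves the first statement. We prove the second in four stages.

$\bullet$ We begin with two properties of $P_t$. Let $H$ be a polynomial of degree at most $p$. The derivatives of $H-P_tH$ of order at most $r$ vanish on $c+V_t$. Therefore
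\begin{equation}\label{P1}
D_\zeta(H-P_tH)=0\quad\mbox{whenever $\zeta$ lies in $V_t$}.
\end{equation}
Next, if the data of $H$ have size at most $X$ for all probes built from $u_1,\ldots,u_t$, then
\begin{equation}\label{P2}
\|\nabla^i(P_tH)(c)\|\le2^p(t+1)^\gamma XL\sigma^{p+1-i}\qquad(i\le p).
\end{equation}
Indeed, $\nabla^i(P_tH)(c)$ applied to unit vectors is a sum of at most $2^i$ values of $\nabla^iH(c)$. In each of them every argument is projected on $V_t$ or on $V_t^\perp$, and at least $i-r$ are projected on $V_t$. If $i\le r$, the bound is immediate. Otherwise we expand $i-r$ of these arguments in the basis of $V_t$, and obtain at most $t^{i-r}$ terms, each bounded by an entry of the data of a probe.

$\bullet$ We now construct $\hat h$. Fix a centre $c$, let $t_1$ be its current value of $t$, and let $S$ be the Taylor polynomial of degree $p$ of $h-g_c$ at $c$. Define
\[
Q_c=\sum_{t=t_0+1}^{t_1}(P_t-P_{t-1})S_t+(S-P_{t_1}S),\qquad e_c=g_c+Q_c-h,\qquad \hat h=h+\sum_c\theta_ce_c .
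\]
The Taylor polynomial of $e_c$ at $c$ is
\[
Q_c-S=-P_{t_0}S+\sum_{t=t_0+1}^{t_1}(P_t-P_{t-1})(S_t-S).
\]
The data of $S$ have size at most $2E_{\ell+1}$ for the probes sent in Step~1, because both $g_c$ and $h$ match their answers. Likewise, the data of $S_t-S$ have size at most $2E_{\ell+1}$ for all probes built from $u_1,\ldots,u_t$. By \eqref{P2}, Lemma~\ref{count} and \eqref{params},
\[
\|\nabla^ie_c(c)\|\le CN^{\gamma+1}E_0L\sigma^{p+1-i}\le L\rho_\ell^{p+1-i}\qquad(i\le p)
\]
if $C_*$ is large enough. Since $[e_c]\le2M_{\ell+1}\le4L$, we deduce from \eqref{taylor} that
\begin{equation}\label{ec}
\|\nabla^ie_c(y)\|\le4L(\rho_\ell+\|y-c\|)^{p+1-i}\qquad(i\le p).
\end{equation}

$\bullet$ We next bound the derivatives of $\hat h$. The $\theta_c$ have disjoint supports, so \eqref{leibniz}, \eqref{theta} and \eqref{ec} give \eqref{layererr}. As $\nabla^{p+1}Q_c=0$, they also show that, almost everywhere on the support of $\theta_c$,
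\[
\|\nabla^{p+1}\hat h\|\le\|\theta_c\nabla^{p+1}g_c+(1-\theta_c)\nabla^{p+1}h\|+CL/\Lambda\le M_{\ell+1}+CL/\Lambda .
\]
Elsewhere $\hat h=h$. Hence $[\hat h]\le M_\ell$ if $C_*$ is large enough.

$\bullet$ It remains to check the answers. There are three kinds of request.

A request at distance at least $R_\ell$ from every centre was simply forwarded, and $D_\zeta\hat h=D_\zeta h$.

Suppose that $\|x-c\|<R_\ell$ and that $\zeta$ was answered before $c$ was opened. Then $\zeta$ was simply forwarded, since $x$ is more than $3R_\ell$ from any other centre. It lies in $V_{t_0}$, so that $D_\zeta Q_c=0$ by \eqref{P1}. Both $g_c$ and $h$ match its answer. Thus $D_\zeta e_c$ is zero if $\zeta$ is exact, and has size at most $2E_{\ell+1}$ otherwise. As $D_\zeta\hat h=D_\zeta h+\Theta_\zeta D_\zeta e_c$, the answer is exact for $\hat h$ in the first case and within size $CE_{\ell+1}$ in the second.

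Suppose finally that $\zeta$ was answered in Step~4 with centre $c$. It lies in the space $V_t$ current at that time. By \eqref{P1}, the terms of $Q_c$ not yet included in $G_c$ have zero data, so the list $D_\zeta G_c$ used in Step~4 equals $D_\zeta(g_c+Q_c)$. If $\|x-c\|\le\rho_\ell$, this is $D_\zeta\hat h$. Otherwise the answer differs from $D_\zeta\hat h$ by $(I-\Theta_\zeta)(d-D_\zeta h)$. This is zero if $\zeta$ is exact, and has size at most $CE_{\ell+1}$ otherwise.

Since $CE_{\ell+1}\le E_\ell$ for $C_*$ large enough, $\hat h$ explains layer $\ell$.
\end{proof}

We may now assemble the layers.

\begin{theorem}\label{missing}
Suppose that \textbf{f.DpL} holds, and let $0\le r<p$, $\eta\in(0,1]$ and $\tau>0$. The layers answer any sequence of at most $N$ adaptively chosen requests using at most
\[
(\gamma+1)^{2\gamma}\,JN\min[n,N]^{\gamma-1}
\]
inexact evaluations of order $r$, with $\varphi_i=L\sigma^{p+1-i}$ and $\log(\tau/\sigma)\le CJ^2/\eta$. The answers are the exact data of a function $\tf$ such that
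\begin{equation}\label{nbhd}
[\tf]\le(1+\eta)L\quad\mbox{and}\quad\sup_y\|\nabla^i\tf(y)-\nabla^if(y)\|\le L\tau^{p+1-i}\quad(i=0,\ldots,p).
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas~\ref{count} and \ref{bottom}, $f$ explains layer $J$ at all times. Lemma~\ref{layer} and downward induction on $\ell$ show that every layer is well defined, and is explained by some function after each completed request. At the end of the run, we apply Lemma~\ref{layer} $J$ times, starting from $f$, and obtain a function $\tf$ that explains layer $0$. Then $[\tf]\le M_0=(1+\eta)L$. The errors \eqref{layererr} sum to at most $2CL(\tau/C_*)^{p+1-i}$, which gives \eqref{nbhd} for $C_*$ large enough. Each probe reaches layer $J$ at most once, so the evaluation count follows from Lemmas~\ref{count} and \ref{bottom}. Finally, \eqref{params} gives $\log(\tau/\sigma)\le J\Lambda+CJ$.
\end{proof}

\section{Evaluation complexity with inexact values}

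\subsection{Arbitrary deterministic algorithms}

An algorithm is deterministic if its next query, its decision to stop and its output depend only on the answers received so far.

\begin{theorem}\label{transfer}
Suppose that \textbf{f.DpL} holds, and let $\eta\in(0,1]$ and $\tau>0$. Consider a deterministic algorithm that, given exact answers, stops after at most $N$ queries for every function $\tf$ satisfying \eqref{nbhd}. Then its complete run on one such function can be produced from inexact evaluations of $f$, as follows.
\begin{enumerate}
\item If it queries derivatives of orders $0$ to $p$, then $N$ evaluations of order $p$ suffice, with $\varphi_i\ge L\sigma^{p+1-i}$ for $\sigma=\tau(2N)^{-C/\eta}$.
\item If it makes requests \eqref{data} with $r<p$, and $N$ is known, then $CN\min[n,N]^{p-r-1}\log(2N)$ evaluations of order $r$ suffice, with $\varphi_i\ge L\sigma^{p+1-i}$ for $\sigma=\tau\exp(-C\eta^{-1}\log^2(2N))$. If $r=p-1$, at most $4N(1+\log_2N)$ evaluations are needed.
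\end{enumerate}
\end{theorem}

\begin{proof}
In the first case we use \al{BLEND} with $a=\eta/(2^p\kappa_p)$ and $\tmin=\tmax=\tau/\kappa$. Then $\kappa_p\alpha\le\eta$ and $\kappa\le2\kappa_p$. Hence \eqref{blend-bounds} implies \eqref{nbhd}, and \eqref{rho} gives the stated accuracy. In the second case we use Theorem~\ref{missing}. In both cases the answers to the first $N$ queries, or to all queries if there are fewer, are exact for a function $\tf$ satisfying \eqref{nbhd}. The algorithm thus behaves as it does on $\tf$. In particular, it makes no further query.
\end{proof}

As an illustration, let $f$ be scalar and bounded below, with Lipschitz gradient and Hessian. Deterministic methods are known that find a point with $\|\nabla f\|\le\epsilon$ using $O(\epsilon^{-7/4})$ exact gradients \cite{LL22}, or $O(n^{1/3}\epsilon^{-3/2}+n)$ of them up to logarithmic factors \cite[Corollary~1]{ABSZ25}. Their constants depend only on the two Lipschitz constants and on $f(x_0)-\inf f$. We take $p=2$, $r=1$, $\eta=1$ and $L\tau^2=\frac12\epsilon$, and run either method with tolerance $\frac12\epsilon$ and with constants valid for all functions satisfying \eqref{nbhd}. Both bounds then hold, up to one more logarithmic factor, with values and gradients known to $O(\log^2(n/\epsilon))$ decimal places. No property of the methods other than their bounds is used.

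\subsection{Minimizers of arbitrary order with dynamic accuracy}

We finally return to the problem studied in \cite{GT21}. Let $f$ be scalar and $1\le q\le p$. A point $x$ is an $(\epsilon,\delta)$-approximate minimizer of order $q$ if
\begin{equation}\label{opt}
\phi_{f,j}^{\delta_j}(x):=\max_{\|d\|\le\delta_j}\Big(-\sum_{i=1}^j\frac1{i!}\nabla^if(x)[d]^i\Big)\le\epsilon\frac{\delta_j^j}{j!}\qquad(j=1,\ldots,q).
\end{equation}
Set $\nu=1/(p-q+1)$ if $q\le2$, and $\nu=q/p$ otherwise. We use the following result for exact evaluations; see \cite{CGT20a}, \cite[Chapter~12]{CGT22}, or \cite[Section~4]{GT21} with zero errors. Suppose that $f$ is bounded below and that its derivatives of orders $0$ to $p$ are Lipschitz continuous. Then the \al{AR$qp$} algorithm finds a point satisfying \eqref{opt} in at most $\kappa_{\rm AR}\epsilon^{-\nu(p+1)}$ evaluations, with $\delta_j=1$ if $q\le2$ and $\delta_j\in[\kappa_\delta\epsilon,1]$ otherwise. The constants $\kappa_{\rm AR}$ and $\kappa_\delta\in(0,1]$ depend on $f$ only through upper bounds on the Lipschitz constants and on $f(x_0)-\inf f$.

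\begin{theorem}\label{arqp}
Suppose that $f$ is bounded below and that its derivatives of orders $0$ to $p$ are Lipschitz continuous with known constants. Let $\vartheta>0$. For every $\epsilon\in(0,1)$, the unmodified \al{AR$qp$} algorithm with tolerance $\frac12\epsilon$, coupled to \al{BLEND} with suitable parameters, finds a point satisfying \eqref{opt} in $O(\epsilon^{-\nu(p+1)})$ inexact evaluations. The accuracy $\varphi_i$ requested is never smaller than a multiple, independent of $\epsilon$, of $\epsilon^{(1+\vartheta)\nu(p+1-i)}$.
\end{theorem}

\begin{proof}
Choose $a=2(p+1)/\vartheta$, $\omega=\frac12$, $\xi=2\epsilon$, $\tmax=1$ and $\tmin=c_0\epsilon^\nu$, where $c_0\in(0,1]$ is specified below. By \eqref{blend-bounds} with $\tau(y)\le1$, every function $\tf$ supplied by Theorem~\ref{blend} satisfies the assumptions of the exact result, with bounds independent of $\epsilon$ and $c_0$. As in the proof of Theorem~\ref{transfer}, the algorithm stops after $K=O(\epsilon^{-\nu(p+1)})$ queries, at a point $x$ that is a $(\frac12\epsilon,\delta)$-approximate minimizer of some $\tf$. Lemma~\ref{step1}(iii) bounds the number of evaluations. It also gives $\rho_k\ge\frac12c_0\epsilon^\nu(2K)^{-\vartheta/(p+1)}$, and hence the statement on accuracy.

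Condition \eqref{opt} for $\tf$ and $j=1$ gives $\|\nabla\tf(x)\|\le\frac12\epsilon$. If $\tau(x)>\tmin$, Lemma~\ref{step1}(i) would give $\|\nabla\tf(x)\|\ge\frac12\xi=\epsilon$. Hence $\tau(x)\le\tmin$, and \eqref{blend-bounds} yields
\[
\big|\phi_{f,j}^{\delta_j}(x)-\phi_{\tf,j}^{\delta_j}(x)\big|\le\kappa Lc_0\sum_{i=1}^j\epsilon^{\nu(p+1-i)}\delta_j^i .
\]
If $q\le2$, each term of the sum is at most $\epsilon=\epsilon\delta_j^j$. If $q>2$, then $\nu(p+1-i)\ge q+1-i$, because $(p-q)(i-1)\ge0$. Since $\epsilon\le2\delta_j/\kappa_\delta$, each term is then at most $(2/\kappa_\delta)^q\epsilon\delta_j^j$. For a small enough $c_0$, independent of $\epsilon$, the difference is thus at most $\frac12\epsilon\delta_j^j/j!$, and \eqref{opt} follows.
\end{proof}

The complexity orders are those of \cite{GT21}. There, the accuracy of the derivatives is never relaxed, and the analysis lets it fall to order $\epsilon^{q+1}$. Here it may be relaxed again, and for $\vartheta<1/q$ its exponent is below $q+1$ for every $i\ge1$. On the other hand, our requirement on function values is more stringent by an arbitrarily small power of $\epsilon$, and we use the problem constants.

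\section{Conclusions}

For deterministic algorithms and functions with a known Lipschitz constant for the $p$-th derivative, tolerance to inexact values need not be established one method at a time. A guarantee that holds for all nearby functions with a slightly larger constant carries over with the same number of evaluations when all derivatives are available. It carries over with a logarithmic factor when the highest one is missing.

Several questions remain. We do not know whether that logarithmic factor, or the polynomial factor for two or more missing derivatives, is necessary. Theorem~\ref{lower} shows that the accuracy must in general depend on the number of queries, but does not determine how. Randomized algorithms are not covered. Finally, efficient solutions of the fitting problems would be needed to turn the two procedures into practical software.

\end{document}
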